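\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Compressed online changepoint filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data whose distribution changes at unknown times are commonly handled by averaging over all segmentations. This average underlies Bayesian online changepoint detection and the optimal universal codes for piecewise stationary sources. Its drawback is that the $t$-th observation costs time and memory of order $t$. Known ways of reducing this to a polylogarithmic cost either have no worst-case guarantee or lose an unbounded factor in the regret. We remove this trade-off by adapting the measure compression that Wang, Poon and Shardlow introduced for the online Sinkhorn algorithm. For exponential families of fixed dimension with logarithmic parametric regret, our deterministic filter reproduces the exact evidence and the exact posterior of the current parameter to relative error $\delta$. This holds at all times and for every data sequence, at a cost per observation that is polylogarithmic in $t/\delta$. We also obtain a sequential code that attains Merhav's redundancy bound, with its leading constant, on every sequence, at a cost polynomial in $\log t$ and the alphabet size. Finally, for exp-concave losses in fixed dimension $d$, we obtain adaptive regret $O(d\log n)$ over $n$ rounds at polylogarithmic cost per round.
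\end{abstract}

\section{Introduction}

Many data streams are well described by a simple model whose parameter jumps from time to time. A standard treatment puts a prior on the jump times and on the parameter of each segment, and averages over both. In statistics this gives product partition models \cite{BH92,F06} and Bayesian online changepoint detection \cite{AM07,FL07}. In information theory it gives the codes of Willems \cite{W96} and of Shamir and Merhav \cite{SM99}, the second of which meets Merhav's lower bound on the redundancy \cite{M93}. In online learning the same recursion appears in fixed share \cite{HW98} and in algorithms with small regret on every time interval \cite{HS09}.

For a continuous parameter, the average has one component for each possible time of the last change, so $n$ observations cost order $n^2$ operations. Much work since the 1990s has gone into reducing this. Components can be discarded, resampled or merged according to their weights or ages \cite{AM07,FL07,WNG10}, but these methods come with no accuracy guarantee that holds for all times and all data. Discarding components on a fixed schedule does give a guarantee: with $O(\log n)$ components, each change costs regret $O(\log^2 n)$ in place of $O(\log n)$ \cite{WK97,HS09,VWBG13}. Gy\"orgy, Linder and Lugosi \cite{GLL12} interpolate between the extremes, with $O(n^\gamma\log n)$ components and regret $O(\gamma^{-1}\log n)$ per change. This leaves open whether optimal regret on individual sequences is possible at polylogarithmic cost. A stronger question is whether the exact Bayesian answer can be reproduced at that cost.

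\paragraph{Contributions}
We answer both questions positively. Our starting point is the compressed online Sinkhorn algorithm of Wang, Poon and Shardlow \cite{WPS23}, which builds on \cite{MP20}. Its iterate is also a growing positive mixture of exponential kernels. They rescale the kernels by the current potential so that the weights are bounded. At every step they then replace the mixing measure by a small positive measure with the same moments. We use this idea to prove the following.
\begin{itemize}
\item The changepoint filter can be followed forever to relative error $\delta$, with polylogarithmic work per observation and no stochastic assumption on the data (Theorem~\ref{thm:filter} and Proposition~\ref{prop:cost}). Offline, all posterior changepoint probabilities can be computed in near-linear time (Corollary~\ref{cor:code}).
\item For coding over $k$ letters it is enough to match one moment. This attains Merhav's bound on every sequence with $O(k\log^6 t)$ components (Theorem~\ref{thm:merge}).
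\item In fixed dimension, the $O(\log n)$ adaptive regret that Hazan and Seshadhri \cite{HS09} obtain at linear cost per round is attainable at polylogarithmic cost (Theorem~\ref{thm:oco}).
\end{itemize}

\section{Online changepoint filtering}

\subsection{The changepoint model}
Let $\pi$ be a probability measure on a parameter space $\Theta$, and let $T\colon\Theta\to\RR^D$ be measurable. The $t$-th observation supplies a sufficient statistic $\xi_t\in\ZZ^D$. Up to a factor that does not depend on $\theta$, its likelihood is
\[
K_t(\theta)=\exp\ip{\xi_t}{T(\theta)}.
\]
Data recorded to a fixed precision have integer statistics after rescaling $T$. The first parameter is drawn from $\pi$. After observation $t$ it is redrawn from $\pi$ with probability $\eta_t\in(0,1/2]$, independently for different $t$. Logarithms are natural unless a base is shown. Write
\[
S_t=\xi_1+\dots+\xi_t,\qquad \rho_t=\frac{\eta_t}{1-\eta_t},\qquad
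\phi(\lambda)=\int e^{\ip{\lambda}{T(\theta)}}\dd\pi(\theta).
\]
Thus $\phi(S_t-S_s)$ is the marginal likelihood of the segment $(s,t]$. The evidence for the first $n$ observations is
\begin{equation}\label{eq:evidence}
Z_n=W_n\prod_{t=1}^{n-1}(1-\eta_t),\qquad
W_n=\sum_{C\ge0}\ \sum_{0=t_0<\dots<t_{C+1}=n}\ \prod_{i=1}^C\rho_{t_i}\prod_{i=0}^C\phi(S_{t_{i+1}}-S_{t_i}).
\end{equation}

\subsection{The online filter}
Set $\rho_0=W_0=1$ and $u_0=1$. Splitting the sum in \eqref{eq:evidence} at the last change gives
\begin{equation}\label{eq:rec}
W_t=\int K_tu_{t-1}\dd\pi,\qquad u_t=K_tu_{t-1}+\rho_tW_t,
\end{equation}
where
\begin{equation}\label{eq:mixture}
u_t(\theta)=\sum_{s=0}^t\rho_sW_s\,e^{\ip{S_t-S_s}{T(\theta)}}.
\end{equation}
Given $t$ observations, the parameter of observation $t$ has posterior density proportional to $K_tu_{t-1}$ with respect to $\pi$. The parameter of observation $t+1$ has density proportional to $u_t$.

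\subsubsection{Regret of the online filter}\label{sec:coding}
The basic example is a sequence $x_1,x_2,\dots$ over $k\ge2$ letters. Here $\Theta$ is the open probability simplex, $\pi$ is the Dirichlet$(\frac12,\dots,\frac12)$ law, $T(\theta)=(\log\theta_x)_x$, and $\xi_t$ is the unit vector of the letter $x_t$. For a count vector $a\ne0$, put $|a|=\sum_xa_x$ and $\theta^a=\prod_x\theta_x^{a_x}$. We use the standard bound for the Krichevsky--Trofimov estimator \cite{KT81,TSW93},
\begin{equation}\label{eq:KT}
\theta^a\le k\,|a|^{(k-1)/2}\phi(a)\qquad\text{for all }\theta\in\Theta.
\end{equation}

A sequential code is a choice of a distribution $P_t$ on the letters, depending on $x_1,\dots,x_{t-1}$. Its regret against a segmentation $0=t_0<\dots<t_{C+1}=n$ with parameters $\theta^{(0)},\dots,\theta^{(C)}$ is
\[
\mathrm{Reg}_n=\sum_{i=0}^C\ \sum_{t_i<t\le t_{i+1}}\log\frac{\theta^{(i)}_{x_t}}{P_t(x_t)}.
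\]
Take
\begin{equation}\label{eq:hazard}
j_t=\lceil\log_2(t+1)\rceil,\qquad \eta_t=\frac1{(t+1)j_t}.
\end{equation}
Grouping times by the value of $j_t$ gives
\begin{equation}\label{eq:survival}
-\sum_{t=1}^n\log(1-\eta_t)\le2\sum_{t=1}^n\eta_t\le2(1+\log j_n).
\end{equation}
Keeping one term of \eqref{eq:evidence} then shows that the exact filter, $P_t(x_t)=Z_t/Z_{t-1}$ with $Z_0=1$, satisfies
\begin{equation}\label{eq:regret}
\mathrm{Reg}_n\le\frac{k-1}2\sum_{i=0}^C\log(t_{i+1}-t_i)+C\log n+3k(C+1)(1+\log j_n).
\end{equation}
This is essentially the result of \cite{SM99}. For fixed $k$ and $C$, the right side is at most
\[
\Big(\frac{(k-1)(C+1)}2+C\Big)\log n+O(\log\log n),
\]
and no code has a smaller worst-case coefficient of $\log n$ \cite{M93}.

\section{Compressed online changepoint filtering}

\subsection{Complexity of the online filter}
The mixture \eqref{eq:mixture} has $t+1$ terms, and each needs a new value of $\phi$ at every step. Two features prevent a direct use of the analysis in \cite{WPS23}. First, the atoms there lie in a fixed compact set on which the kernel is uniformly smooth, whereas our points $S_s$ spread without bound. Second, the Sinkhorn map is a uniform contraction, whereas later data can greatly magnify a small error in the mass of our posterior. We deal with the first point by splitting the atoms into a few cells, and with the second by controlling the relative error at every $\theta$.

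\subsection{The compressed filter}\label{sec:compress}
The running evidence takes the place of the Sinkhorn potential. Let $\hat W_s$ be the computed value of $W_s$, and define
\[
c_s=\lceil\log_2\hat W_s\rceil,\qquad y_s=(S_s,c_s)\in\ZZ^{D+1},\qquad
\ell_\theta(\lambda,c)=\ip{\lambda}{T(\theta)}-c\log2 .
\]
We store a set $I\subset\{0,\dots,t\}$, together with the points $y_s$ and weights $\omega_s>0$ for $s\in I$. These represent
\begin{equation}\label{eq:rep}
\hat u_t(\theta)=\sum_{s\in I}\omega_s2^{c_s}e^{\ip{S_t-S_s}{T(\theta)}}
=2^{c_t}\sum_{s\in I}\omega_s\,e^{\ell_\theta(y_t-y_s)}.
\end{equation}
With this scaling every new atom has weight at most $1$. More importantly, $\ell_\theta(y_s)$ is almost decreasing in $s$, for all $\theta$ at once. The reason is that no fixed parameter predicts any stretch of the data much better than the filter does.

The procedure \textsc{Compress} exploits this. Its input consists of vectors $z_s\in\ZZ^p$ and weights $\omega_s\ge0$, indexed by a finite set $I$ of times, and an integer $\Lambda\ge1$. It has three stages, none of which uses $T$ or $\pi$.

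\paragraph{Cells}
Scan $I$ from the latest time to the earliest. Maintain a current cell and a linearly independent list of vectors, both initially empty. If $z_s$ is a combination of the list with all coefficients in $[-2,2]$, put $s$ in the current cell. Otherwise open a new cell containing $s$, and change the list as follows. If $z_s$ is outside its span, append $z_s$. If $z_s$ is in the span, exchange it for a member whose coefficient exceeds $2$ in absolute value. This is the exchange step used for barycentric spanners \cite{AK08}, carried out in time order.

\paragraph{Moments}
In each cell $J$, replace the weights by a vertex of the polytope of all $\hat\omega\in\RR^J_{\ge0}$ satisfying
\begin{equation}\label{eq:moments}
\sum_{s\in J}\hat\omega_sP(z_s)=\sum_{s\in J}\omega_sP(z_s)
\quad\text{for all monomials $P$ of degree less than }14p\Lambda .
\end{equation}
This is Carath\'eodory recombination, as used in \cite{LL12,WPS23}.

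\paragraph{Rounding}
Round each weight down to a multiple of $8^{-\Lambda}$ and delete the atoms of weight zero.

\medskip
The filter is given in Algorithm~\ref{alg:filter}. The integers $L_t$ are specified in the next subsection.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Compressed online changepoint filter}\label{alg:filter}
\textbf{Input:} accuracy $\delta\in(0,1]$, change probabilities $(\eta_t)$, integers $(L_t)$\;
\textbf{Initialisation:} $I=\{0\}$, $y_0=0$, $\omega_0=\hat W_0=1$, and $\varepsilon_t=\delta/(4t^2)$\;
\For{$t=1,2,\dots$}{
1. Read $\xi_t$ and set $S_t=S_{t-1}+\xi_t$.\;
2. Compute $\hat W_t$ within a factor $e^{\pm\varepsilon_t}$ of $\sum_{s\in I}\omega_s2^{c_s}\phi(S_t-S_s)$.\;
3. Add $t$ to $I$, with $c_t=\lceil\log_2\hat W_t\rceil$ and $\omega_t=\rho_t\hat W_t2^{-c_t}$.\;
4. Apply \textsc{Compress} with $z_s=y_t-y_s$ and $\Lambda=4L_t$.\;
5. Report $\hat W_t$, and $\hat u_t$ in the form \eqref{eq:rep}.\;
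}
\end{algorithm}

\subsection{Error and complexity analysis}

\paragraph{The key assumptions}
Let $(L_t)$ be a known nondecreasing sequence of integers for which the following hold whenever $0\le s<t$.

\begin{ass}\label{ass:regret}
$e^{\ip{S_t-S_s}{T(\theta)}}\le e^{L_t}\phi(S_t-S_s)$ for all $\theta\in\Theta$.
\end{ass}
\begin{ass}\label{ass:size}
$\|S_t\|_\infty\le e^{L_t}$ and $|\log\phi(S_t-S_s)|\le e^{L_t}$.
\end{ass}
\begin{ass}\label{ass:hazard}
$\eta_t$ is a rational number with $O(L_t)$ bits, $\eta_t\ge e^{-L_t}$, and $e^{L_t}\ge8(t+1)/\delta$.
\end{ass}

Assumption~\ref{ass:regret} is the usual regret bound for a Bayesian mixture on a single segment. The other two only bound the sizes of numbers. In the examples, $\eta_t$ is any rational with $O(\log(t+1))$ bits, for instance a constant or the choice \eqref{eq:hazard}.

\paragraph{Example: finite alphabets}
In Section~\ref{sec:coding}, the bound \eqref{eq:KT} gives Assumption~\ref{ass:regret}. With $\theta$ uniform it also gives $|\log\phi(a)|=O_k(|a|)$. So $L_t=O_k(\log(2t/\delta))$ works for every sequence. Here $\log\phi$ is a signed sum of values of $\log\Gamma$ at integers and half-integers. It can be computed to $b$ bits in time polynomial in $b$ and $\log t$ \cite{BZ10}.

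\paragraph{Example: a Gaussian mean}
Take unit variance, the prior $\mathcal N(0,1)$, and data $x_t\in h\ZZ\cap[-R,R]$ with $h\le1$. Then $\xi_t=(x_t/h,1)$ and $T(\theta)=(h\theta,-\theta^2/2)$. A segment with length $m$ and sum $X$ has
\[
\phi=(m+1)^{-1/2}e^{X^2/(2m+2)}
\]
and maximal likelihood $e^{X^2/(2m)}$. The ratio of the latter to $\phi$ is at most $\sqrt{m+1}\,e^{R^2/2}$. Hence $L_t=O(R^2+\log(2t/(h\delta)))$ works.

\paragraph{Example: compact parameter sets}
Let $\pi$ be uniform on a convex body $\Theta\subset\RR^d$, and let $T$ be Lipschitz. Shrink $\Theta$ towards $\theta$ by the factor $\tau=(1+\|\lambda\|\operatorname{Lip}(T)\operatorname{diam}\Theta)^{-1}$. The resulting set has mass $\tau^d$, and on it $\ip{\lambda}{T}$ is within $1$ of its value at $\theta$. So $e^{\ip{\lambda}{T(\theta)}}\le e\tau^{-d}\phi(\lambda)$, and $L_t=O(\log(2t/\delta))$ works for polynomially bounded statistics. This covers linear regression and autoregression with Gaussian noise and bounded coefficients.

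\begin{thm}\label{thm:filter}
Under Assumptions~\ref{ass:regret} to~\ref{ass:hazard}, the output of Algorithm~\ref{alg:filter} satisfies, for every $t\ge1$,
\[
|\log\hat W_t-\log W_t|\le\delta
\qquad\text{and}\qquad
\sup_{\theta\in\Theta}|\log\hat u_t(\theta)-\log u_t(\theta)|\le\delta .
\]
In particular, the computed posterior density of the current parameter is everywhere within a factor $e^{\pm2\delta}$ of the exact one.
\end{thm}

\paragraph{Sketch of proof}
The sum defining $W_s$ contains the term $\rho_rW_r\phi(S_s-S_r)$. With Assumption~\ref{ass:regret}, this gives $\ell_\theta(y_s-y_r)\le\Lambda$ for all $r<s\le t$. Fix $\theta$ and a cell. Either all terms of the cell in \eqref{eq:rep} are negligible, or one of them is not. In the second case the exponents of all later atoms are $O(\Lambda)$ in absolute value. Each vector in the cell is a bounded combination of such atoms, so all exponents in the cell are $O(p\Lambda)$, and a Taylor polynomial of degree $O(p\Lambda)$ is accurate. The constant term in \eqref{eq:rec} turns this additive error into a relative one, and a positive linear recursion does not enlarge relative errors. The full proof is in Appendix~\ref{app:filter}.

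Separating negligible exponentials from those approximated by a polynomial is a familiar device; see for example \cite{GHSXY25}. So is the control of filter errors through ratios \cite{LO04}. The new point is that the filter's own regret bound supplies a partition into logarithmically many cells that works for all $\theta$.

\begin{prop}\label{prop:cost}
Fix $D$. Under Assumptions~\ref{ass:regret} to~\ref{ass:hazard}, Algorithm~\ref{alg:filter} stores $O(L_t^{D+2})$ atoms of $O(L_t)$ bits each after step $t$. That step takes $O(L_t^{D+2})$ evaluations of $\log\phi$ to $O(L_t)$ bits, and $L_t^{O(D)}$ further bit operations.
\end{prop}

For a fixed alphabet, the total cost of step $t$ is therefore polylogarithmic in $t/\delta$. For binary data, $O(\log^4(2t/\delta))$ atoms suffice.

\begin{cor}\label{cor:code}
\begin{enumerate}
\item[(i)] For a fixed alphabet and the choice \eqref{eq:hazard}, there is a sequential code whose $t$-th step costs $\log^{O(1)}(2t/\delta)$ bit operations and which satisfies
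\[
\Big|\sum_{t=1}^n\log P_t(x_t)-\log Z_n\Big|\le3\delta
\]
for every sequence and every $n$. Hence it satisfies \eqref{eq:regret} with $3\delta$ added.
\item[(ii)] Under Assumptions~\ref{ass:regret} to~\ref{ass:hazard}, two runs of Algorithm~\ref{alg:filter} with parameters at most $L_n+1$ give, for every $s<n$, the posterior probability of a change after time $s$ given all $n$ observations, within a factor $e^{\pm3\delta}$.
\end{enumerate}
\end{cor}

\paragraph{Comparison with previous methods}
The exact recursions \cite{F06,AM07,FL07} take quadratic total time. The resampling scheme of \cite{FL07} controls the error introduced by each step, whereas Theorem~\ref{thm:filter} controls the accumulated error. The method of \cite{REFR23} has logarithmic expected cost per step for random data, but it computes a maximised likelihood ratio for a single change. To our knowledge, no near-linear algorithm with a worst-case guarantee was known for \eqref{eq:evidence}, even offline and for binary data.

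\section{Further regret guarantees}

In this section we count arithmetic operations, as in the works with which we compare.

\subsection{Large alphabets}
The exponent in Proposition~\ref{prop:cost} grows with the alphabet size. If we only want the regret bound, we can avoid this by matching the single moment $\phi$ on much narrower cells. An atom now consists of the count vector $a$ of a suffix of the data, its posterior probability $w$, and an integer level. Matching $\phi$ means adding the posterior probabilities of the atoms that are merged. Merging nearby run lengths was proposed as a heuristic in \cite{WNG10}, and the levels play the same role as in exponential histograms \cite{DGIM02}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Compressed sequential code}\label{alg:merge}
\textbf{Parameters:} $j_t$ and $\eta_t$ from \eqref{eq:hazard}, and $\kappa_t=(73j_t^2)^{-2}$\;
\textbf{Initialisation:} one atom with counts $0$, weight $1$ and level $0$\;
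\For{$t=1,2,\dots$}{
1. Predict $P_t(x)=\sum_{\text{atoms}}w\,q_a(x)$, where $q_a(x)=(a_x+\frac12)/(|a|+\frac k2)$.\;
2. Read $x_t$. In each atom, multiply $w$ by $(1-\eta_t)q_a(x_t)/P_t(x_t)$, then add $1$ to $a_{x_t}$.\;
3. Create an atom with counts $0$, weight $\eta_t$ and level $0$.\;
4. While two atoms of the same level have counts $a\le b\le(1+\kappa_t)a$ coordinatewise, replace them by one atom with counts $a$, the sum of their weights, and the next level.\;
}
\end{algorithm}

\begin{thm}\label{thm:merge}
For every $k\ge2$, Algorithm~\ref{alg:merge} satisfies \eqref{eq:regret} for every sequence, every $n$, every segmentation and all parameters. At time $t$ it stores $O(kj_t^6)$ atoms and uses $O(k^2j_t^6)$ operations, with absolute constants.
\end{thm}

\paragraph{Comparison with the previous rate}
At polylogarithmic cost, the bounds of \cite{WK97,GLL12,VWBG13} exceed the optimal regret by a factor that tends to infinity. Shamir and Costello \cite{SC00} attain Merhav's bound at constant cost per letter, but only for random sources satisfying regularity conditions on their changes. Theorem~\ref{thm:merge} gives the optimal leading constant on every sequence, without knowledge of $n$ or $C$.

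\paragraph{Sketch of proof}
Follow the atom that is most useful for a given segment and parameter $\theta$. The regret bound at earlier times forces $\theta$ to fit every part of that atom's data up to $O(k\log t)$ in log-likelihood. A merge therefore lowers the log-density at $\theta$ by only $O(k\sqrt{\kappa_t}\log t)$. An atom is merged at most $j_t$ times by time $t$, so the total loss is $O(k\log\log t)$. See Appendix~\ref{app:merge}.

\subsection{Exp-concave losses}
Let $\Theta$ be a compact convex subset of the unit ball of $\RR^d$. In round $t$ a learner chooses $\theta_t\in\Theta$ and then suffers $f_t(\theta_t)$. We assume that $f_t$ is differentiable, that $e^{-\alpha f_t}$ is concave, and that $\|\nabla f_t\|\le G$ on $\Theta$, for known $\alpha,G>0$.

\begin{thm}\label{thm:oco}
Let the horizon $n\ge2$ be known. There is a deterministic learner, using one gradient per round, such that
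\[
\sum_{s<t\le s'}\big(f_t(\theta_t)-f_t(\theta)\big)\le c\,(G+1/\alpha)\,d\log n
\]
for all $0\le s<s'\le n$ and $\theta\in\Theta$, where $c$ is an absolute constant. For fixed $d$, each round takes $(\log n)^{O(d^2)}$ arithmetic operations and minimisations of convex quadratics over $\Theta$.
\end{thm}

\paragraph{Comparison with the previous rate}
Hazan and Seshadhri \cite{HS09} obtain $O(d\log n)$ with up to $n$ base learners, and $O(d\log^2n)$ with $O(\log n)$ of them. The interpolation in \cite{ZYJZ18} needs a power of $n$ to reach the first bound. The bound of Theorem~\ref{thm:oco} has the same order as the static regret of the online Newton step \cite{HAK07}.

\paragraph{Sketch of proof}
We replace each loss by a quadratic surrogate, as in \cite{HAK07,EK16}. The exponentials of the negated surrogates play the role of the likelihoods $K_t$, with $D=\binom{d+2}2$. We apply \textsc{Compress} with one extra moment, which preserves the potential that bounds the regret. See Appendix~\ref{app:oco}.

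\section{Conclusion and future work}
Rescaling a growing mixture and then matching its moments removes the quadratic cost of changepoint filtering, with arbitrarily small relative error and no loss in the leading term of the regret. Our results concern asymptotic complexity. The constants are large, and we have not run numerical experiments. The exponents in Proposition~\ref{prop:cost} and Theorem~\ref{thm:oco} grow with the dimension, and we do not know whether they must. We have also not treated change probabilities that depend on the age of the current segment. Finally, we do not know whether \eqref{eq:regret} can be achieved with only $O(\log t)$ operations per letter.

\appendix
\section{Appendix}

\subsection{Useful lemmas}

The first two lemmas describe the procedure \textsc{Compress} of Section~\ref{sec:compress}.

\begin{lem}\label{lem:size}
Suppose that $\|z_s\|_\infty\le B$ for all $s\in I$, where $B\ge1$. Then there are at most $1+p+p^2\log_2(pB)$ cells, and each keeps at most $(41\Lambda)^p$ atoms. The total weight does not increase.
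\end{lem}
\begin{proof}
The volume of the parallelepiped spanned by a nonempty list is the square root of a positive integer Gram determinant, so it is at least $1$. By Hadamard's inequality it is at most $(pB)^p$. An exchange multiplies the volume by the absolute value of the exchanged coefficient, which exceeds $2$. Hence there are at most $p\log_2(pB)$ exchanges at each of the $p$ possible lengths of the list. There are at most $p$ appends. Every cell except the initial one is opened by an append or an exchange, which proves the first claim.

A vertex has at most as many nonzero coordinates as there are equations in \eqref{eq:moments}. With $m=14p\Lambda$, this number is
\[
\binom{m-1+p}{p}\le\Big(\frac{e(m+p)}p\Big)^p\le(41\Lambda)^p .
\]
The monomial $1$ preserves the weight of each cell, and rounding can only lower it.
\end{proof}

\begin{lem}\label{lem:error}
Let $\ell\colon\RR^p\to\RR$ be linear. Suppose that $\ell(z_s)\le\Lambda$ for all $s\in I$, and that $\ell(z_r)\le\ell(z_s)+\Lambda$ for all $r<s$ in $I$. Then the output $\hat\omega$ of \textsc{Compress} satisfies
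\[
\Big|\sum_{s\in I}(\omega_s-\hat\omega_s)e^{\ell(z_s)}\Big|\le e^{-\Lambda}\big(\|\omega\|_1+|I|\big).
\]
\end{lem}
\begin{proof}
Put $h_s=\ell(z_s)$. Consider a cell $J$ before rounding. Its old and new weights have the same sum, which we call $\omega(J)$.

If $h_s\le-\Lambda$ for all $s\in J$, then the old and new contributions of $J$ both lie in $[0,e^{-\Lambda}\omega(J)]$. They differ by at most $e^{-\Lambda}\omega(J)$.

Otherwise $h_r>-\Lambda$ for some $r\in J$. Every member $z_{s'}$ of the list in force while $J$ is filled has $s'\ge r$. Therefore
\[
-2\Lambda<h_r-\Lambda\le h_{s'}\le\Lambda .
\]
Each $z_s$ with $s\in J$ is a combination of at most $p$ such members, with coefficients in $[-2,2]$. So $|h_s|\le4p\Lambda$ on $J$. Let $m=14p\Lambda$, and let $P$ be the Taylor polynomial of $\exp$ at $0$ of degree $m-1$. Since $h_s\le\Lambda$ and $4e/14<e^{-1/4}$,
\[
|e^{h_s}-P(h_s)|\le e^{\Lambda}\frac{(4p\Lambda)^m}{m!}\le e^\Lambda\Big(\frac{4e}{14}\Big)^m\le e^{-5\Lambda/2}\le\tfrac12e^{-\Lambda}.
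\]
By \eqref{eq:moments}, the old and new weights give the same sum for the polynomial $P\circ\ell$. The error in $J$ is again at most $e^{-\Lambda}\omega(J)$.

Sum over the cells. Rounding changes each of at most $|I|$ terms by at most $8^{-\Lambda}e^\Lambda\le e^{-\Lambda}$.
\end{proof}

The next lemma concerns the model of Section~\ref{sec:coding}. For a count vector $a\ne0$, define
\[
\Delta_a(\theta)=\sup_{\vartheta\in\Theta}\log\frac{\vartheta^a}{\theta^a}=\sum_xa_x\log\frac{a_x}{|a|\theta_x}.
\]

\begin{lem}\label{lem:merge}
Let $a$ and $h$ be nonzero count vectors with $h\le\kappa a$, where $\kappa\le1$. If $\Delta_a(\theta)\le R$ and $\Delta_h(\theta)\le R$, then
\[
\log\frac{\theta^{a+h}}{\phi(a+h)}-\log\frac{\theta^a}{\phi(a)}\le8R\sqrt\kappa+\frac{k\kappa}2 .
\]
\end{lem}
\begin{proof}
Note that $h_x=0$ whenever $a_x=0$. Sums that involve $\log a_x$ or divide by $a_x$ run over the letters with $a_x>0$.

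The ratio $\phi(a+h)/\phi(a)$ is the mean of $\vartheta^h$ under the Dirichlet law with parameters $a_x+\frac12$. The digamma function satisfies $\psi(y+\frac12)\ge\log y\ge\psi(y)$ for $y>0$. So Jensen's inequality and $|h|\le\kappa|a|$ give
\[
\log\frac{\phi(a+h)}{\phi(a)}\ge\sum_xh_x\Big(\psi(a_x+\tfrac12)-\psi(|a|+\tfrac k2)\Big)
\ge\sum_xh_x\log\frac{a_x}{|a|}-\frac{k\kappa}2 .
\]
It remains to show that $X=\sum_xh_x\log(|a|\theta_x/a_x)$ is at most $8R\sqrt\kappa$.

Take square roots of vectors coordinatewise, and put $v=\sqrt{|a|\theta}-\sqrt a$ and $\tau=|h|/|a|\le\kappa$. The inequality $(\sqrt y-\sqrt z)^2\le y\log(y/z)-y+z$ gives $\|v\|^2\le R$ and $\|\sqrt h-\sqrt{|h|\theta}\|^2\le R$. Hence
\[
\|\sqrt h-\sqrt{\tau a}\|\le\sqrt R+\sqrt\tau\,\|v\|\le2\sqrt R .
\]
Since $\|\sqrt a+v\|=\|\sqrt a\|$, we also have $\ip{\sqrt a}{v}\le0$. Therefore
\[
X=2\sum_xh_x\log\Big(1+\frac{v_x}{\sqrt{a_x}}\Big)\le2\sum_x\frac{h_xv_x}{\sqrt{a_x}}\le2\sum_x\frac{(h_x-\tau a_x)v_x}{\sqrt{a_x}} .
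\]
Both $h_x$ and $\tau a_x$ are at most $\kappa a_x$, so $|h_x-\tau a_x|/\sqrt{a_x}\le2\sqrt\kappa\,|\sqrt{h_x}-\sqrt{\tau a_x}|$. The Cauchy--Schwarz inequality now gives $X\le8R\sqrt\kappa$.
\end{proof}

The last lemma is a form of the usual log-determinant estimate for second-order online learning \cite{HAK07,EK16}. For a quadratic $Q$ with positive definite Hessian $2A$, let $m(Q)$ be its minimiser over the compact convex set $\Theta$, and put
\[
\Phi(Q)=\frac{e^{-Q(m(Q))}}{\det A}.
\]

\begin{lem}\label{lem:potential}
If $r$ is affine and $|r|\le\frac12$ on $\Theta$, then $\Phi(Q-r+r^2)\le\Phi(Q)\big(1+r(m(Q))\big)$.
\end{lem}
\begin{proof}
Write $m=m(Q)$, $\mu=r(m)$ and $\sigma=\nabla r^\top A^{-1}\nabla r$. Passing from $Q$ to $Q-r+r^2$ multiplies the determinant by $1+\sigma$. Suppose first that $\sigma>0$. For $\theta\in\Theta$, optimality of $m$ gives
\[
Q(\theta)-Q(m)\ge(\theta-m)^\top A(\theta-m)\ge(r(\theta)-\mu)^2/\sigma .
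\]
So the minimum over $\Theta$ changes by at least
\[
\min_{z\in\RR}\Big\{\frac{z^2}\sigma+\big(z+\mu-\tfrac12\big)^2\Big\}-\frac14
=\mu^2-\mu-\big(\mu-\tfrac12\big)^2\frac\sigma{1+\sigma}
\ge\mu^2-\mu-\log(1+\sigma).
\]
The final bound also holds when $\sigma=0$, because $r$ is then constant. Thus $\Phi$ is multiplied by at most $e^{\mu-\mu^2}$, which is at most $1+\mu$ for $\mu\ge-\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}\label{app:filter}
\begin{proof}
Let $E_t=2\sum_{r=1}^t\varepsilon_r$, so that $E_t<\delta$. We prove by induction that
\begin{equation}\label{eq:ind}
|\log\hat W_t-\log W_t|\le E_t,\qquad \sup_\theta|\log\hat u_t(\theta)-\log u_t(\theta)|\le E_t .
\end{equation}
This holds at $t=0$. Assume it at all times before $t$, and write $L=L_t$ and $\Lambda=4L$. Assumption~\ref{ass:hazard} gives $L\ge3$.

\emph{The update.}
The sum in Step~2 equals $\int K_t\hat u_{t-1}\dd\pi$. Since $K_t>0$, it is within a factor $e^{\pm E_{t-1}}$ of $W_t$. So $\hat W_t$ is within a factor $e^{\pm(E_{t-1}+\varepsilon_t)}$ of $W_t$, which proves the first part of \eqref{eq:ind}. After Step~3 the stored atoms represent
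\[
\tilde u_t=K_t\hat u_{t-1}+\rho_t\hat W_t .
\]
By \eqref{eq:rec}, this is within the same factor of $u_t$.

\emph{The hypotheses of Lemma~\ref{lem:error}.}
Fix $\theta$ and $0\le r<s\le t$. By \eqref{eq:rec}, \eqref{eq:mixture} and Assumptions~\ref{ass:regret} and~\ref{ass:hazard},
\[
W_s\ge\rho_rW_r\,\phi(S_s-S_r)\ge e^{-2L}W_r\,e^{\ip{S_s-S_r}{T(\theta)}} .
\]
We also have $2^{c_r}\le2e^\delta W_r$ and $2^{c_s}\ge e^{-\delta}W_s$. Hence
\[
\ell_\theta(y_s-y_r)\le2L+2\delta+\log2\le\Lambda .
\]
Since $z_s=y_t-y_s$ and $z_r-z_s=y_s-y_r$, both hypotheses hold for $\ell_\theta$.

\emph{The compression error.}
Each time contributes one atom of weight at most $1$, and compression never increases the total weight. So $\|\omega\|_1$ and $|I|$ are at most $t+1$. Lemma~\ref{lem:error} and \eqref{eq:rep} give
\[
|\hat u_t(\theta)-\tilde u_t(\theta)|\le2^{c_t+1}(t+1)e^{-4L}.
\]
On the other hand, $\tilde u_t(\theta)\ge\rho_t\hat W_t\ge e^{-L}2^{c_t-1}$. By Assumption~\ref{ass:hazard},
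\[
\Big|\frac{\hat u_t(\theta)}{\tilde u_t(\theta)}-1\Big|\le4(t+1)e^{-3L}\le\frac{\delta}{128t^2}\le\frac{\varepsilon_t}2 .
\]
It follows that
\begin{equation}\label{eq:onestep}
\sup_\theta|\log\hat u_t(\theta)-\log\tilde u_t(\theta)|\le\varepsilon_t ,
\end{equation}
which completes the induction. The statement about posterior densities follows by normalising.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cost}}
\begin{proof}
The sum for $W_t$ in \eqref{eq:evidence} has $2^{t-1}$ terms, one of which is $\phi(S_t)$. Each term has at most $t$ factors $\phi$, and all $\rho_s\le1$. Assumptions~\ref{ass:size} and~\ref{ass:hazard} therefore give
\[
-e^{L_t}\le\log W_t\le t(1+e^{L_t})\le e^{2L_t}/4 .
\]
With Theorem~\ref{thm:filter}, this yields $\|y_s\|_\infty\le e^{2L_t}$ for $s\le t$. Apply Lemma~\ref{lem:size} with $p=D+1$, $B=2e^{2L_t}$ and $\Lambda=4L_t$. It gives $O(L_t)$ cells with $O(L_t^{D+1})$ atoms each. A stored weight is at most $t+1$ and is a multiple of $8^{-\Lambda}$, so each atom takes $O(L_t)$ bits.

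Step~2 adds $O(L_t^{D+2})$ positive terms. Floating-point arithmetic with $O(L_t)$ bits of mantissa and exponent gives the required relative accuracy. Step~4 receives only one more atom than the previous step left. Forming the cells is exact linear algebra in dimension $p$. Each system \eqref{eq:moments} has $O(L_t^{D+2})$ unknowns and $O(L_t^{D+1})$ equations, with rational entries of $O(L_t^2)$ bits. A vertex of a nonempty rational polytope can be found in time polynomial in the length of its description \cite{GLS88}. This gives $L_t^{O(D)}$ bit operations.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:code}}
\begin{proof}
(i) Before reading $x_t$, compute the $k$ numbers $\int\theta_x\hat u_{t-1}\dd\pi$ within a factor $e^{\pm\varepsilon_t}$, as in Step~2. Normalise them to obtain $P_t$. Put $A_t=\int K_t\hat u_{t-1}\dd\pi$. Then $P_t(x_t)$ is within a factor $e^{\pm2\varepsilon_t}$ of $A_t/\int\hat u_{t-1}\dd\pi$.

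By Step~2 and \eqref{eq:onestep}, $\int\hat u_t\dd\pi$ is within a factor $e^{\pm2\varepsilon_t}$ of $(1+\rho_t)A_t=A_t/(1-\eta_t)$. Also $\int\hat u_0\dd\pi=1$. The product therefore telescopes:
\[
\Big|\sum_{t=1}^n\log P_t(x_t)-\log A_n-\sum_{t=1}^{n-1}\log(1-\eta_t)\Big|\le2\delta .
\]
Theorem~\ref{thm:filter} gives $|\log A_n-\log W_n|\le\delta$, and the claim follows from \eqref{eq:evidence}.

(ii) By \eqref{eq:evidence}, the required probability is $W_s\rho_sW'_{n-s}/W_n$, where $W'_{n-s}$ is the corresponding sum over segmentations of $(s,n]$. The numbers $W'$ are produced by the same recursion with the statistics $\xi_n,\dots,\xi_1$ and the odds $\rho_{n-1},\dots,\rho_1$. The reversed problem satisfies the assumptions with the constant parameter $L_n+1$. Apply Theorem~\ref{thm:filter} to both runs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:merge}}\label{app:merge}
\begin{proof}
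\emph{Cost.}
The weights sum to $1$ after each round. Distinct atoms hold the counts of distinct suffixes, so their count vectors form a chain. An atom of level $i$ descends from $2^i$ created atoms, so $i\le j_t$ at time $t$.

After Step~4, neighbouring atoms $a\le b$ within a level have a coordinate with $b_x>(1+\kappa_t)a_x$. Along the chain, a given coordinate can do this at most $1+\log t/\log(1+\kappa_t)=O(j_t^5)$ times. This gives $O(kj_t^5)$ atoms per level and $O(kj_t^6)$ in total. If two atoms in a level can be merged, then so can two neighbours. Step~4 can thus be carried out by one scan of each level in order of age, starting with the lowest level. All steps cost $O(k)$ operations per atom.

\emph{Regret on an interval.}
Put $\eta_0=1$ and
\[
F_t(\theta)=\sum_{r=1}^t\log\frac{(1-\eta_r)\theta_{x_r}}{P_r(x_r)} .
\]
We prove by induction on $n$ that, for all $0\le s<n$ and $\theta\in\Theta$,
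\begin{equation}\label{eq:interval}
F_n(\theta)-F_s(\theta)\le\log\frac1{\eta_s}+\log\big(k(n-s)^{(k-1)/2}\big)+k(1+\log j_n).
\end{equation}
Each of the three terms on the right is at most $kj_n$.

Assume \eqref{eq:interval} for all end times before $n$, and fix $s$ and $\theta$. Choose $s^*\in\{s,\dots,n-1\}$ to maximise $\log\eta_{s^*}-F_{s^*}(\theta)$. Let $s^*\le r\le t<n$, with $t\ge1$. The choice of $s^*$ and the induction hypothesis give
\[
-3kj_t\le\log\eta_r\le F_r(\theta)-F_{s^*}(\theta)\le3kj_t .
\]
Let $h$ be the count vector of a nonempty window $(r,r']\subset(s^*,t]$. For every $\vartheta\in\Theta$, the induction hypothesis and the last display yield
\[
\log\frac{\vartheta^h}{\theta^h}=\big(F_{r'}(\vartheta)-F_r(\vartheta)\big)-\big(F_{r'}(\theta)-F_r(\theta)\big)\le3kj_t+6kj_t .
\]
Therefore
\begin{equation}\label{eq:fit}
\Delta_h(\theta)\le9kj_t .
\end{equation}

Now follow the atom created at time $s^*$ through its merges, until Step~2 of round $n$ is complete. Let $H=\log(w\theta^a/\phi(a))$, where $w$ and $a$ are its current weight and counts. Initially $H=\log\eta_{s^*}$. Adding the letter $x$ to $a$ multiplies $\phi(a)$ by $q_a(x)$, so Step~2 of round $t$ adds exactly $F_t(\theta)-F_{t-1}(\theta)$ to $H$. A merge keeps the shorter suffix, so the followed atom always holds a window inside $(s^*,t]$.

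Consider a merge at time $t<n$, with counts $a\le b$. If the followed atom has counts $a$, then $H$ increases. If it has counts $b$, then both $a$ and $b-a$ count nonempty windows inside $(s^*,t]$. The weight increases, so by \eqref{eq:fit} and Lemma~\ref{lem:merge}, $H$ falls by at most
\[
72kj_t\sqrt{\kappa_t}+\frac{k\kappa_t}2\le\frac k{j_t}.
\]
The $i$-th merge of the followed atom happens at a time $t$ with $i\le j_t\le j_n$. The total fall is therefore at most $k\sum_{i=1}^{j_n}1/i\le k(1+\log j_n)$.

At the end, $w\le1$ and $1\le|a|\le n-s$. So \eqref{eq:KT} gives
\[
\log\eta_{s^*}+F_n(\theta)-F_{s^*}(\theta)-k(1+\log j_n)\le H\le\log\big(k(n-s)^{(k-1)/2}\big).
\]
By the choice of $s^*$, we may replace $s^*$ by $s$ on the left. This proves \eqref{eq:interval}.

\emph{Summing over segments.}
Apply \eqref{eq:interval} to each segment with its own parameter. Use \eqref{eq:survival}, $\eta_0=1$, and $\log(1/\eta_{t_i})\le\log n+\log j_n$ for $1\le i\le C$. This gives the first two terms of \eqref{eq:regret}, with remainder
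\[
(C+1)\big(\log k+k(1+\log j_n)\big)+C\log j_n+2(1+\log j_n)\le3k(C+1)(1+\log j_n).
\]
Parameters on the boundary of the simplex are covered by taking limits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oco}}\label{app:oco}
\begin{proof}
\emph{Surrogates.}
Let $\gamma=\frac14\min\{1/(8G),\alpha\}$ and $\bar r_t(\theta)=\gamma\ip{\nabla f_t(\theta_t)}{\theta_t-\theta}$. Since $\Theta$ has diameter at most $2$, we have $|\bar r_t|\le\frac1{16}$ on $\Theta$, and \cite[Lemma~3]{HAK07} gives
\begin{equation}\label{eq:surrogate}
\gamma\big(f_t(\theta_t)-f_t(\theta)\big)\le\bar r_t(\theta)-\bar r_t(\theta)^2\qquad\text{for all }\theta\in\Theta.
\end{equation}
Let $N=8(d+1)n$. Round the $d+1$ coefficients of $\bar r_t$ to multiples of $1/N$, and call the result $r_t$. Then $\|\nabla r_t\|\le1$, and on $\Theta$ we have $|r_t-\bar r_t|\le1/(8n)$ and $|r_t|\le\frac18$.

Let $T$ list the $D=\binom{d+2}2$ monomials of degree at most $2$, each divided by $N^2$. Then $r_t-r_t^2=\ip{\xi_t}{T}$ with $\xi_t\in\ZZ^D$ and $\|\xi_t\|_\infty\le3N^2$. Define $K_t$ and $S_t$ as before, and put
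\[
Q_{s,t}(\theta)=\|\theta\|^2-\ip{S_t-S_s}{T(\theta)} .
\]
Half the Hessian of $Q_{s,t}$ has eigenvalues in $[1,n+1]$. Hence
\begin{equation}\label{eq:dominate}
e^{\ip{S_t-S_s}{T(\theta)}}\le e\,(n+1)^d\,\Phi(Q_{s,t})\qquad\text{for all }\theta\in\Theta .
\end{equation}

\emph{The learner.}
Start with $I=\{0\}$ and $\omega_0=1$, and let $\Lambda=\lceil\log(12n(n+1)^d)\rceil$. In round $t$, play
\[
\theta_t=\frac1{\Psi_{t-1}}\sum_{s\in I}\omega_s\Phi(Q_{s,t-1})\,m(Q_{s,t-1}),
\qquad\text{where }\Psi_{t-1}=\sum_{s\in I}\omega_s\Phi(Q_{s,t-1}).
\]
After computing $\xi_t$, add the atom $t$ with weight $1$. Then apply \textsc{Compress} with $p=D$ and $z_s=S_t-S_s$, adding to \eqref{eq:moments} one equation that preserves $\sum_{s\in J}\omega_s\Phi(Q_{s,t})$. This costs one more atom per cell and does not affect Lemma~\ref{lem:error}.

By Lemma~\ref{lem:size}, there are $O_d(\log^{D+1}n)$ atoms. Each needs one quadratic minimisation per round. A vertex is found in polynomially many arithmetic operations, by repeatedly moving along a null vector of the equations on the current support until a weight vanishes. This gives the stated cost.

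\emph{The potential.}
By Lemma~\ref{lem:potential} and the choice of $\theta_t$, the weights at the start of round $t$ satisfy
\[
\sum_s\omega_s\Phi(Q_{s,t})\le\Psi_{t-1}\big(1+r_t(\theta_t)\big)\le\Psi_{t-1}\Big(1+\frac1{8n}\Big),
\]
because $r_t$ is affine and $\bar r_t(\theta_t)=0$. The new atom adds at most $1$ to the potential, and compression does not increase it. Since $\Psi_0\le1$, the potential never exceeds $e^{1/8}(n+1)\le2n$, either before or after compression.

\emph{The regret.}
Define $u_t=\sum_{s=0}^te^{\ip{S_t-S_s}{T}}$, so that $u_t=K_tu_{t-1}+1$. Let $\hat u_t=\sum_{s\in I}\omega_se^{\ip{S_t-S_s}{T}}$ at the end of round $t$. We show by induction on $t\le n$ that, on $\Theta$,
\[
u_t\le e^\Lambda\qquad\text{and}\qquad\hat u_t\ge\Big(1-\frac1{2n}\Big)^tu_t .
\]
The second inequality ensures that $\Psi_t>0$, so the learner is well defined. Both hold at $t=0$.

Before compression in round $t$, the stored function is
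\[
\tilde u_t=K_t\hat u_{t-1}+1\ge\Big(1-\frac1{2n}\Big)^{t-1}u_t\ge\frac{u_t}2 .
\]
By \eqref{eq:dominate} and the bound on the potential, $\tilde u_t\le6n(n+1)^d$. This proves $u_t\le e^\Lambda$. With the same bound at earlier times, we obtain
\begin{equation}\label{eq:allintervals}
\ip{S_{s'}-S_s}{T(\theta)}\le\Lambda\qquad\text{for all }0\le s<s'\le t\text{ and }\theta\in\Theta .
\end{equation}
So Lemma~\ref{lem:error} applies to $\ell=\ip{\cdot}{T(\theta)}$, and gives $|\hat u_t-\tilde u_t|\le2(n+1)e^{-\Lambda}\le1/(2n)$. Since $\tilde u_t\ge1$, this completes the induction.

Finally, replacing $r_t$ by $\bar r_t$ changes $r_t-r_t^2$ by at most $1/(4n)$ on $\Theta$. By \eqref{eq:surrogate} and \eqref{eq:allintervals}, the regret on every interval is at most $(\Lambda+1)/\gamma$, which is $O((G+1/\alpha)d\log n)$ with an absolute constant.
\end{proof}

\end{document}
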